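# The I/O Complexity of Interval Dynamic Programming with Recomputation, for Every Cache Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the I/O complexity with recomputation of the standard dynamic program over intervals, the scheme behind matrix chain multiplication, in the red-blue pebble game. Let $n$ be the input size, $M\ge 3$ the cache size and $B\le\min\{n,\sqrt M\}$ the block size. Minimized over schedules and aggregation orders, the number of I/O operations is

$$\Theta\left(\frac1B\left(\frac{(n-M)_+^3}{\sqrt M}+(2n-M)_+^2\log\Big(2+\frac{(2n-M)_+^2}{n}\Big)+n\right)\right),$$

where $x_+=\max\{x,0\}$. De Stefani and Gupta had settled the cases $M\le(1/6-\epsilon)n$ and $M\ge 2n$. The formula shows that their $\Omega(n^3/(B\sqrt M))$ bound persists up to $M=(1-\epsilon)n$. It is followed by a new regime, of complexity $\Theta(n^2\log n/B)$, for $n\le M\le(2-\epsilon)n$.

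The optimal schedules may take exponential time, and this is unavoidable. For a constant $c>0$, every schedule with at most $2^{cn^2/M}$ steps executes $\Omega(n^3/(B\sqrt M))$ I/O operations, and for $M>2n$ the order of this exponent is optimal. We also extend the range of the lower bound for the Cocke-Younger-Kasami algorithm to $M\le(1-\epsilon)n$, with one word per table entry, for grammars in which right-hand sides are distinct and every variable has a binary rule.

## 1 Introduction

An algorithm that runs out of cache can either store an intermediate value in slow memory or discard it and compute it again. For classical matrix multiplication and the Fast Fourier Transform, the second option saves at most a constant factor in data movement [7]. Dynamic Programming (DP) over intervals behaves differently: De Stefani and Gupta [4] showed that recomputation is of no asymptotic help with a small cache, but removes almost all I/O once the cache holds $2n$ words. This paper describes the whole transition between these two situations, and the running time that the savings require.

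**Previous and related work:** The red-blue pebble game and the dominator technique are due to Hong and Kung [7]. Cherng and Ladner [2] used Valiant's recursion [13] to evaluate interval DP with $O(n^3/(B\sqrt M))$ I/O operations when the table does not fit in cache. Blelloch and Gu [1] showed that updates with one stored operand are cheaper than updates with two. For the GAP recurrence they obtained an upper bound with a logarithmic term similar to ours.

The closest work is [4], which defines the family of computation graphs studied here. With the numbering of its arXiv version, it proves the following.

- Without recomputation, $\Omega(n^3/(B\sqrt M))$ operations are needed for $M\le cn^2$ (Theorem 3).
- With recomputation, $\big((n-6M-1)^3/(18\sqrt M)-2M\big)/B$ operations are needed (Theorem 6).
- For $M\ge2n$, $O(n/B)$ operations suffice (Theorem 7).

To our knowledge, for $n/6\le M\le(2-\epsilon)n$ the best stated bounds were $\Omega(n/B)$ and $O(n^{5/2}/B)$.

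Our proofs use several known ideas. The restriction to operations with two long operands comes from [4], and the way we count such operations follows Irony, Toledo and Tiskin [8]. Lemma 2 builds on Cook's argument for pebbling pyramids [3]. The logarithmic lower bound was suggested by the information transfer method [11], and its proof adapts the random deletion proof of the covering lemma of Hansel [6] and of Katona and Szemerédi [9]. Superpolynomial time-space tradeoffs for other graphs were proved by Lengauer and Tarjan [10] and by Tompa [12]. See [5] for a general account of DP recurrences of this kind.

**Summary of results:** Theorem 3 gives the formula in the abstract. For fixed $\epsilon>0$ and $B\le\min\{n,\sqrt M\}$, it specializes as follows.

| Cache size | Previously known | This paper |
|---|---|---|
| $n/6\le M\le(1-\epsilon)n$ | $\Omega(n/B)$, $O(n^{5/2}/B)$ | $\Theta(n^{5/2}/B)$ |
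| $n\le M\le(2-\epsilon)n$ | $\Omega(n/B)$, $O(n^{5/2}/B)$ | $\Theta(n^2\log n/B)$ |
| $M\ge2n-O(\sqrt n)$ | $\Theta(n/B)$ for $M\ge2n$ | $\Theta(n/B)$ |

The formula is also tight in the windows around $M=n$ and $M=2n$. In particular, linear I/O is possible exactly when $M\ge2n-O(\sqrt n)$. As in [4], the lower bounds hold for every aggregation order, and the upper bounds choose a convenient one.

Both thresholds have the same cause. Repeatedly recomputing subproblems of length $\ell$ takes about $2\ell$ words: $\ell$ for their inputs and $\ell$ for workspace. At $M\approx n$ the shorter operand of every operation can be recomputed in cache. At $M\approx2n$ both operands can.

Theorem 10 proves the $\Omega(n^3/(B\sqrt M))$ bound for all schedules with at most $2^{cn^2/M}$ steps. For polynomial-time schedules, this extends its range from $M=O(n)$ to $M=o(n^2/\log n)$. Theorem 13 shows that the order of the exponent is optimal for $M>2n$. Theorem 14 treats the Cocke-Younger-Kasami (CYK) algorithm, under the assumptions given in the abstract.

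## 2 Preliminaries

We consider the recurrence

$$S(i,j)=\bigoplus_{i<k<j}S(i,k)\otimes S(k,j),\qquad 0\le i,\quad i+2\le j\le n.$$

The $n\ge2$ values $S(i,i+1)$ are the inputs, $S(0,n)$ is the output, and $\oplus$ is associative and commutative. This is the prototype algorithm of [4], with the left index shifted by one. Logarithms are in base 2.

**Computational Directed Acyclic Graphs:** A CDAG has a vertex for each input and for each operation, with edges from operands to results. Each value occupies one word.

**I/O model:** The cache holds $M\ge3$ words and is initially empty. The inputs are initially stored, in order, in an unbounded slow memory. A *step* does one of four things:

- it reads a value from slow memory;
- it writes a cached value to slow memory;
- it deletes a cached value;
- it computes into the cache a non-input vertex whose predecessors are cached.

A *schedule* is a sequence of steps that leaves the output in slow memory. It may compute a vertex any number of times.

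With block size $B$, one I/O operation transfers up to $B$ words that are consecutive in slow memory. When we count steps, each transferred word is a step. We prove all lower bounds for $B=1$, and they extend to any $B$ after division by $B$.

Let $C_t$ be the content of the cache at time $t$, that is, after $t$ steps. For $a\le b$, let $q(a,b)$ be the number of reads among steps $a+1,\dots,b$, and put

$$D(a,b)=C_a\cup\{\text{vertices read in steps }a+1,\dots,b\}.$$

A vertex is *present in* $[a,b]$ if it belongs to $C_t$ for some $t\in[a,b]$.

## 3 CDAG construction

We recall the family $\mathcal G(n)$ of [4]. A *cell* is a pair $(i,j)$ with $0\le i<j\le n$. It has *row* $i$, *column* $j$ and *length* $j-i$. It is *contained in* $(i',j')$ if $i'\le i<j\le j'$.

Each cell has a tree $T_{i,j}$, directed towards its root, the *$R$-vertex* $v_{i,j}$. For length 1 the tree is a single input vertex. Otherwise it is a binary tree whose leaves are the *$L$-vertices* $\lambda_{i,k,j}$, $i<k<j$. The predecessors, or *operands*, of $\lambda_{i,k,j}$ are $v_{i,k}$ and $v_{k,j}$. The trees partition the vertex set, and $\mathcal G(n)$ consists of the CDAGs given by all choices of trees.

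Every vertex has a path to the output. Hence every schedule reads all inputs and computes all other vertices.

**Analysis of CDAG properties:** Fix $G\in\mathcal G(n)$, a schedule and a time interval $[a,b]$. A cell is *dirty* if its tree meets $D(a,b)$, and *clean* otherwise. It is *fresh* if it is clean and its $R$-vertex is present. The first lemma restates the dominator property of [7].

**Lemma 1.** *(a) If a path avoids $D(a,b)$ and ends in a present vertex, then it does not start at an input, and all predecessors of its vertices are present.*

*(b) If a cell is fresh, then the $R$-vertices of all shorter cells in its row and in its column are present.*

*Proof.* A present vertex outside $D(a,b)$ is computed during the interval. So it is not an input, and its predecessors are present. Induction backwards along the path gives (a). For (b), apply (a) to the paths from the leaves of the cell to its root. ∎

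The next lemma finds a moment at which both inputs and workspace must be accounted for.

**Lemma 2.** *Let $x_0<x_1<\dots<x_p$ with $p\ge2$. Suppose that $v=v_{x_0,x_p}$ is present in $[a,b]$, and that the cells $(x_0,x_r)$, $2\le r\le p$, are clean. Then for some $t\in(a,b]$, the set $D(t,b)$ has at least $2p-1$ vertices in cells contained in $(x_0,x_p)$. By symmetry, the same holds if the cells $(x_r,x_p)$, $0\le r\le p-2$, are clean instead.*

*Proof.* Give the cell $(x_r,x_s)$ *rank* $s-r$. A *ladder* is a path from some vertex $\lambda_{x_r,x_{r+1},x_{r+2}}$ to $v$ that visits one cell of each rank $2,\dots,p$ and no other cell. It is *open at time* $t$ if it avoids $D(t,b)$.

The ladder along row $x_0$ is open at time $a$, and no ladder is open while $v$ is cached. Let $t\in(a,b]$ be the first time at which no ladder is open. Then $v$ is present in $[t-1,b]$. Let $P$ be a ladder that is open at time $t-1$, and let $u_2,\dots,u_p$ be its cells.

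Reads, writes and deletions do not enlarge $D(\cdot,b)$. So step $t$ computes a vertex $z$ of $P$, and
$$D(t,b)=D(t-1,b)\cup\{z\}.$$
The predecessors of $z$ are in $C_{t-1}$, so $z$ is the first vertex of $P$. We now find two disjoint groups of vertices in $D(t,b)$.

*Workspace.* For $3\le m\le p$, let $Z_m$ be the set of cells of rank at least 2 that are contained in $u_m$ but not in $u_{m-1}$. These sets are pairwise disjoint and do not include $u_2$. Each $Z_m$ consists of one cell of each rank $2,\dots,m$, all in one row or all in one column.

So there is a ladder that runs through $Z_m$ to the $R$-vertex of $u_m$ and then follows $P$. It is not open at time $t$, and its final part, along $P$, avoids $D(t,b)$. Hence $D(t,b)$ has a vertex in a cell of $Z_m$. Together with $z$, this gives $p-1$ vertices in cells of rank at least 2.

*Inputs.* The operands of $z$ are the $R$-vertices of the two rank-1 cells contained in $u_2$. For $m\ge3$, the path $P$ enters $u_m$ at an $L$-vertex. Its other operand is the $R$-vertex of the rank-1 cell by which $u_m$ extends $u_{m-1}$. By Lemma 1(a), the $R$-vertices of all $p$ cells of rank 1 are therefore present in $[t-1,b]$.

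For each of them, choose a path to it from an input. By Lemma 1(a) again, this path meets $D(t-1,b)\subseteq D(t,b)$. It stays within cells contained in that rank-1 cell. We obtain $p$ distinct vertices, none of them in a cell of rank at least 2. ∎

## 4 I/O analysis for computations of CDAGs

Let $IO(n,M,B)$ be the minimum number of I/O operations over all $G\in\mathcal G(n)$ and all schedules for $G$. Put

$$\Delta=(2n-M)_+,\qquad \Phi(n,M)=\frac{(n-M)_+^3}{\sqrt M}+\Delta^2\log\Big(2+\frac{\Delta^2}{n}\Big)+n.$$

**Theorem 3.** *For all $n\ge2$, $M\ge3$ and $1\le B\le\min\{n,\sqrt M\}$,*
$$IO(n,M,B)=\Theta\big(\Phi(n,M)/B\big),$$
*with absolute implied constants.*

The lower bound is Theorem 8 and the upper bound is Theorem 12.

### 4.1 I/O lower bounds from barriers

Consider a schedule with $Q$ single-word I/O operations. Cut it into $H$ consecutive *segments*, each with exactly $2M$ I/O operations, except that the last may have fewer. Then
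$$Q\ge2MH-2M.\tag{1}$$
For every interval $[a,b]$ within a segment, $|D(a,b)|\le3M$.

**Definition 4.** A positive integer $\ell$ is a *barrier* for the schedule if, in every segment, at most $\frac43(M+r)$ $R$-vertices of cells of length at least $\ell$ are present, where $r$ is the number of reads in that segment.

Fix a barrier $\ell$, and call cells of length at least $\ell$ *long*. Let $f(u)$ be the first segment in which the $R$-vertex of the cell $u$ is present. Let $U_\alpha$ be the set of long cells such that either the $R$-vertex is present in segment $\alpha$, or some vertex of the tree is written during that segment or is cached at its end.

**Lemma 5.** *We have $|U_\alpha|\le5M$ for all $\alpha$. For every $L$-vertex $\lambda$ of a long cell $u$, there is $\alpha\le f(u)$ such that $u\in U_\alpha$ and both operands of $\lambda$ are present in segment $\alpha$.*

*Proof.* If the segment has $r\le2M$ reads, then
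$$|U_\alpha|\le\tfrac43(M+r)+(2M-r)+M\le5M.$$

Let $P$ be the path from $\lambda$ to the root of $u$. Let $\alpha$ be the first segment in which the root is present, or at whose end some vertex of $P$ is in the cache or in slow memory. Then $\alpha\le f(u)$.

At the start of this segment, no vertex of $P$ is in either memory. It follows that $u\in U_\alpha$. It also follows that the first vertex of $P$ to enter the cache in this segment is $\lambda$, and that it enters by being computed. ∎

**Lemma 6.** *If $\ell$ is a barrier, then*
$$Q\ge\frac{(n-2\ell)_+^3}{16\sqrt M}-2M.\tag{2}$$
*If also $\ell<n$, then*
$$Q\ge\frac{(n-\ell)^2}{32}\log\frac{(n-\ell)^2}{20M}-2M.\tag{3}$$

*Proof of (2).* Assume $n\ge2\ell$. The number of $L$-vertices with two long operands is $\binom{n-2\ell+3}{3}\ge(n-2\ell)^3/6$.

View $U_\alpha$ as the edge set of a graph on $\{0,\dots,n\}$. By Lemma 5, each such $\lambda_{i,k,j}$ gives a triangle $\{i,k,j\}$ in some $U_\alpha$. A graph with $m$ edges has at most $(2m)^{3/2}/6$ triangles, since its adjacency matrix satisfies $\operatorname{tr}A^3\le(\operatorname{tr}A^2)^{3/2}$. Thus $H(10M)^{3/2}\ge(n-2\ell)^3$. Now use (1) and $10^{3/2}<32$.

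*Proof of (3).* Assume $(n-\ell)^2>20M$, as otherwise the bound is trivial. Put $N=\lfloor(n-\ell)/2\rfloor+1$, and let $\mathcal S$ be the square of cells $(i,j)$ with $i<N$ and $j>n-N$. All $N^2$ of these cells are long.

For $u\in\mathcal S$, let $m(u)$ be the number of sets $U_\alpha$ that contain $u$. Let $\rho(u)$ be the number of cells $u'\in\mathcal S$ in the row of $u$ with $f(u')=f(u)$, including $u$ itself. Define $\chi(u)$ in the same way for columns.

Choose $\xi_1,\dots,\xi_H\in\{-1,0,1\}$ independently and uniformly. Say that $u$ *survives* if $\xi_\alpha=\operatorname{sgn}(f(u)-\alpha)$ for every $\alpha$ with $u\in U_\alpha$. This has probability $3^{-m(u)}$.

Let $u,u'\in\mathcal S$ lie in one row, with $u$ the shorter. The $R$-vertex of $u$ is an operand of an $L$-vertex of $u'$. So Lemma 5 gives $\alpha$ with
$$u,u'\in U_\alpha,\qquad f(u)\le\alpha\le f(u').$$
If both cells survive, their signs at $\alpha$ agree, which forces $f(u)=f(u')$. Hence the sum of $1/\rho(u)$ over the survivors of a row is at most 1. The same holds for columns, with $\chi$. Taking expectations,
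$$\sum_{u\in\mathcal S}\frac{3^{-m(u)}}{\rho(u)}\le N,\qquad\sum_{u\in\mathcal S}\frac{3^{-m(u)}}{\chi(u)}\le N.\tag{4}$$

Next, let $F=\{u\in\mathcal S:f(u)=\alpha\}$, a subset of $U_\alpha$. A cell is determined by one cell of its row and one cell of its column, so
$$\sum_{u\in F}\rho(u)\chi(u)\le|F|^2\le5M|F|.$$
Therefore the arithmetic mean of $\rho\chi$ over $\mathcal S$ is at most $5M$, and so is its geometric mean.

Let $\bar m$ be the average of $m(u)$ over $\mathcal S$. Apply the arithmetic-geometric mean inequality to both sums in (4) and multiply. This gives $9^{-\bar m}\le5M/N^2$, and so
$$5MH\ge\sum_\alpha|U_\alpha|\ge N^2\bar m\ge\frac{N^2}{\log9}\log\frac{N^2}{5M}.$$
Inequality (3) follows from (1), $N\ge(n-\ell)/2$ and $10\log9<32$. ∎

### 4.2 I/O lower bound for computations with unrestricted recomputation

Put
$$p=\lceil M/2\rceil+1,\qquad w=\lceil3\sqrt M\rceil,\qquad\ell_0=p+3w.$$
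Since $M\ge3$, we have $2\ell_0\le M+24\sqrt M$.

**Lemma 7.** *The integer $\ell_0$ is a barrier for every schedule.*

*Proof.* Call a cell *high* if its length exceeds $p+w$, and *low* otherwise. Let $s(t)$ be the number of vertices of $C_t$ in high cells. Write $q=q^++q^-$, where $q^+$ counts reads in high cells and $q^-$ counts reads in low cells.

First consider an interval $[a,b]$ within a segment such that
$$s(t)\ge q^-(t,b)\quad\text{for all }t\in(a,b].\tag{5}$$
Put $y=s(a)+q^+(a,b)\le3M$. At most $y$ high cells are dirty for $[a,b]$. We show that at most $4y/3$ long $R$-vertices are present in $[a,b]$.

*Step 1: the fresh high cells occupy fewer than $w$ rows and fewer than $w$ columns.* Let $(i,j)$ be fresh and high, and suppose that row $i$ has at most $w$ dirty cells. Among its $p+w$ low cells, choose $p$ clean ones $(i,x_1),\dots,(i,x_p)$, in increasing order. By Lemma 1(b), $v_{i,x_p}$ is present.

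Lemma 2, with $x_0=i$, gives $t\in(a,b]$ such that $D(t,b)$ has at least $2p-1>M$ vertices in low cells. But by (5), it has at most $M-s(t)+q^-(t,b)\le M$ such vertices. So row $i$ has more than $w$ dirty cells. There are at most $3M\le w^2$ dirty cells in all, which proves the claim for rows. Columns are symmetric.

*Step 2: at most $y/3$ long cells are fresh.* Let $(i,j)$ be fresh and long. The $2w-1$ cells $(i,k)$ with $j-2w<k<j$ are high and lie in distinct columns, and their $R$-vertices are present. By Step 1, at least $w$ of them are dirty.

So there are at most $y/w$ possibilities for $i$, and likewise for $j$. The number of fresh long cells is at most $y^2/w^2\le y/3$. Adding the dirty long cells gives the bound $4y/3$.

*Step 3: covering a segment.* Let $[a_0,b_0]$ be a segment with $r$ reads. We cut it into pieces from right to left, starting with $b=b_0$. Let $a$ be the largest $t\in[a_0,b]$ with $s(t)<q^-(t,b)$, or $a_0$ if there is none. Then $[a,b]$ satisfies (5), and $a<b$ because $q^-(b,b)=0$. Repeat with $a$ in place of $b$ until $a_0$ is reached.

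A piece with $a>a_0$ has $y\le q(a,b)$, by the choice of $a$. The piece that starts at $a_0$ has $y\le M+q(a_0,b)$. So the values of $y$ sum to at most $M+r$. ∎

**Theorem 8.** *For every $G\in\mathcal G(n)$, $M\ge3$ and $B\ge1$, every schedule executes at least*
$$\frac1B\left(\frac{(n-M-24\sqrt M)_+^3}{16\sqrt M}-2M\right)\tag{6}$$
*I/O operations. It also executes $\Omega(\Phi(n,M)/B)$ I/O operations.*

*Proof.* Let $B=1$. The bound (6) follows from Lemma 7 and (2).

We always have $Q\ge n$, which settles the case $M\ge2n$. So let $M<2n$. Then $Q+2M\le5Q$. We show that each of the first two terms of $\Phi$ is $O(Q)$.

If $n-M\ge48\sqrt M$, the first term is $O(Q)$ by (6). Otherwise it is $O(M)=O(n)$.

If $\Delta\le100\sqrt n$, the second term is $O(n)$. Otherwise $n-\ell_0\ge(\Delta-24\sqrt M)/2\ge\Delta/4$, and hence
$$\frac{(n-\ell_0)^2}{20M}\ge\frac{\Delta^2}{640n}>15.$$
In this case (3) shows that the second term is $O(Q)$. ∎

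### 4.3 I/O lower bound for computations with bounded running time

A short schedule has a lower barrier.

**Lemma 9** (Proof in Appendix A.1)**.** *Let $h\ge1$ be an integer. Every schedule with at most $2^h$ steps has a barrier $\ell\le128\sqrt{Mh}$.*

**Theorem 10.** *For every $G\in\mathcal G(n)$ and every integer $h\ge1$, a schedule with at most $2^h$ steps executes at least*
$$\frac1B\left(\frac{(n-256\sqrt{Mh})_+^3}{16\sqrt M}-2M\right)$$
*I/O operations. In particular, with $c=2^{-19}$, a schedule with at most $2^{cn^2/M}$ steps executes $\Omega(n^3/(B\sqrt M))$ I/O operations.*

*Proof.* The first statement follows from Lemma 9 and (2).

For the second, every schedule has at least two steps, so $M\le cn^2$. Take $h=\lceil cn^2/M\rceil\le2cn^2/M$. Then $256\sqrt{Mh}\le n/2$, so $Q\ge n^3/(128\sqrt M)-2M$. Finally, $2M\le2c^{3/2}n^3/\sqrt M$. ∎

### 4.4 On the tightness of the bounds

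Our schedules add the $L$-vertices of a cell to an accumulator one at a time. We call the resulting trees *chains*. The next lemma is the recomputation strategy of [4, Appendix A.2], stated in our model.

**Lemma 11.** *Suppose that all trees are chains, in any orders. If the inputs contained in a cell of length $x$ are kept in cache, then its $R$-vertex can be computed without I/O, with at most $x+1$ further words and $O(3^x)$ steps.*

*Proof.* This is clear for $x\le2$. For $x\ge3$, treat the $L$-vertices in the order of the chain. While holding the accumulator, compute the longer operand recursively. While holding both, compute the shorter operand. Then combine the operands and accumulate.

This uses at most $\max\{1+x,\ 3+\lfloor x/2\rfloor,\ 4\}=x+1$ words. The recursion makes $3^{x-1}$ calls, and $O(1)$ steps can be charged to each. ∎

**Theorem 12.** *If $M\ge3$ and $B\le\min\{n,\sqrt M\}$, then some $G\in\mathcal G(n)$ has a schedule with $O(\Phi(n,M)/B)$ I/O operations.*

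*Proof.* If $M>2n$, read the inputs and apply Lemma 11. If $M<64$, then $\Phi/B=\Omega(n^3)$, and we can spend $O(1)$ I/O operations on each vertex. So assume $64\le M\le2n$.

Let $g\ge2$ be the largest power of two with $g\le\sqrt M/4$. Then $M=O(g^2)$ and $B=O(g)$. Store the table of accumulators and finished values by rows. For $s$ a multiple of $g$, a row of $s$ entries can be transferred with $O(s/B)$ operations. An $s\times s$ block can be transposed, in $g\times g$ tiles, with $O(s^2/B)$ operations.

*The recursion.* We use Valiant's decomposition [13, 2]. Below, $I<K<J$ are intervals of $s$ indices each, where the *size* $s\ge g$ is a power of two. Subscripts 1 and 2 denote the left and right halves of an interval.

- $\mathrm{Update}(I,K,J)$ accumulates all $\lambda_{i,k,j}$ with $(i,k,j)\in I\times K\times J$.
- $\mathrm{Star}(I,J)$ finishes the cells of $I\times J$, given that their $L$-vertices with $\max I<k<\min J$ have been accumulated. For $s>g$ it executes:
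  1. $\mathrm{Star}(I_2,J_1)$;
  2. $\mathrm{Update}(I_1,I_2,J_1)$, $\mathrm{Star}(I_1,J_1)$;
  3. $\mathrm{Update}(I_2,J_1,J_2)$, $\mathrm{Star}(I_2,J_2)$;
  4. $\mathrm{Update}(I_1,I_2,J_2)$, $\mathrm{Update}(I_1,J_1,J_2)$, $\mathrm{Star}(I_1,J_2)$.
- $\mathrm{Close}(I)$ finishes the cells with both indices in $I$. For $s>g$ it executes $\mathrm{Close}(I_1)$, $\mathrm{Close}(I_2)$, $\mathrm{Star}(I_1,I_2)$.

For $s=g$, Close and Star work in cache, in order of increasing length. Star first recomputes the cells inside $I$ and inside $J$ from the inputs. Both write their results back and cost $O(g^2/B)$.

*Executing an update.* Define $\operatorname{span}(I,K)=\max K-\min I+1$, and let $\sigma$ be the smaller of $\operatorname{span}(I,K)$ and $\operatorname{span}(K,J)$. The update is *light* if $2\sigma+3s\le M$, and *heavy* otherwise.

Consider a light update with $\sigma=\operatorname{span}(K,J)$. Load the $\sigma-1$ inputs in this span. For each $i\in I$, do the following:

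1. Load the $s$ values $v_{i,k}$, $k\in K$, and the $s$ accumulators of the cells $(i,j)$, $j\in J$.
2. Recompute each $v_{k,j}$ in turn by Lemma 11, use it, and delete it.
3. Write the accumulators back.

This takes at most $2\sigma+2s+1\le M$ words. If instead $\sigma=\operatorname{span}(I,K)$, transpose the two stored blocks, work by columns, and transpose back. In both cases a light update costs $O(s^2/B)$.

A heavy update with $s>g$ is split into eight updates of size $s/2$. A heavy update with $s=g$ loads its three blocks and costs $O(g^2/B)$.

The order in which this recursion accumulates the $L$-vertices of a cell does not depend on how operands are recomputed. We let that order define the chain of the cell, and we choose any chain for a cell that is only ever recomputed. All recomputations follow these chains. Thus the schedule evaluates a single $G\in\mathcal G(n)$.

*Case $\Delta>n/8$.* Let $n'$ be the least power of two exceeding $n$. Run $\mathrm{Close}(\{0,\dots,n'-1\})$, skipping all indices above $n$. All intervals are dyadic, and no call is made twice. So there are $O((n/s)^2)$ calls of Star of size $s$, and the base cases of Close and Star cost $O(n^2/B)$ in total.

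Star issues $O((n/s)^2)$ updates of size $s$ directly. Any other light update of size $s$ comes from a heavy update of size $2s$, whose spans exceed its own by at most $2s$. It therefore satisfies
$$M/2-5s<\sigma\le M/2.$$
Since $\sigma$ is a multiple of $s$, it has $O(1)$ possible values. So there are $O((n/s)^2)$ of these updates too. Summing over sizes, the light updates cost $O(n^2\log n/B)$.

Put $\theta=(M-5g)/2$. In a heavy update of size $g$ that is not skipped, the three numbers
$$\min I,\qquad\min K-\min I-\theta,\qquad\min J-\min K-\theta$$
are nonnegative and have sum at most $n-M+5g$. Each varies in steps of $g$. So there are $O((1+(n-M)_+/g)^3)$ such updates. The total cost is
$$O\left(\frac1B\Big(\frac{(n-M)_+^3}{\sqrt M}+n^2\log n\Big)\right)=O(\Phi/B).$$

*Case $\Delta\le n/8$.* Let $N$ be the least power of two with $N\ge\Delta+2g$. Since $n\ge32$, we have $N\le n/4+\sqrt{2n}\le n/2$. Put $I=\{0,\dots,N-1\}$ and $J=\{n-N+1,\dots,n\}$.

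Load all inputs. For the cells of $I\times J$, taken $g$ at a time along rows, accumulate the $L$-vertices with $N\le k\le n-N$ and write the accumulators. Both operands have length at most $n-N$ and are recomputed by Lemma 11. The space used is at most
$$n+g+1+(n-N+1)\le2n-\Delta=M,$$
and the cost is $O((n+N^2)/B)$.

Now clear the cache and run $\mathrm{Star}(I,J)$, which produces $v_{0,n}$. In each of its updates, one operand block lies inside $I$ or inside $J$ and has span $2s$. The other is a finished block of $I\times J$ and has larger span. Since $7s\le7N/2\le M$, all updates are light, so the cells inside $I$ and $J$ need not be stored. The cost is $O(N^2\log(2N/g)/B)$. As $N=O(\Delta+\sqrt n)$ and $g=\Theta(\sqrt n)$, the total is $O(\Phi/B)$. ∎

The order of the exponent in Theorem 10 cannot be improved either.

**Theorem 13** (Proof in Appendix A.2)**.** *If $M>2n$, then some $G\in\mathcal G(n)$ has a schedule with $\lceil n/B\rceil+1$ I/O operations and $O(n^3)\cdot2^{O(n^2/M)}$ steps.*

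## 5 I/O analysis for the Cocke-Younger-Kasami algorithm

### 5.1 The CYK CDAG

Consider a grammar in Chomsky normal form with $\Gamma$ binary rules. As in [4], we assume that their right-hand sides are distinct. We also assume that every variable is the left-hand side of some binary rule. We use the CDAG of [4] with one word per variable and cell.

Each cell $(i,j)$ has an $R$-vertex $v^A_{i,j}$ for each variable $A$. For length 1 it is an input. Otherwise it is the root of a binary tree $T^A_{i,j}$, which joins one subtree $T^\gamma_{i,j}$ for each rule $\gamma=(A\to XY)$. The root of $T^\gamma_{i,j}$ is a *grammar root*. Its leaves are the vertices $\lambda^\gamma_{i,k,j}$, $i<k<j$, with operands $v^X_{i,k}$ and $v^Y_{k,j}$.

### 5.2 I/O lower bound

**Theorem 14.** *Under the assumptions of Section 5.1, every schedule that computes all non-input vertices of the CYK CDAG executes at least*
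$$\frac1B\left(\frac{\Gamma\,(n-M-24\sqrt M)_+^3}{27\sqrt M}-2M\right)$$
*I/O operations.*

The corresponding bound of [4] has the larger constant $1/18$, but its cubic term is positive only for $M<n/6$.

*Proof.* Call a cell dirty if any of its trees meets $D(a,b)$. For each $i<k<j$, the tree of every $R$-vertex of $(i,j)$ has a leaf whose operands are $R$-vertices of $(i,k)$ and $(k,j)$. This property suffices for the proof of Lemma 2. Ladders now end in a fixed present $R$-vertex of $(x_0,x_p)$, and the initial ladder and the paths through the sets $Z_m$ are built downwards using the property.

Consider an interval satisfying (5), with $y$ as in Lemma 7. Step 1 of that proof applies to every present high $R$-vertex whose own tree avoids $D(a,b)$. So these vertices occupy fewer than $w$ rows and fewer than $w$ columns.

Let $(i,j)$ be long and let $\gamma=(A\to XY)$. Suppose that $T^\gamma_{i,j}$ avoids $D(a,b)$ and that its root is present. Then the vertices $v^X_{i,k}$ with $j-2w<k<j$ are present, so at least $w$ of their trees meet $D(a,b)$. There are thus at most $y/w$ possibilities for $(X,i)$, and likewise for $(Y,j)$. These two pairs determine $\gamma$, $i$ and $j$. Hence there are at most $y^2/w^2\le y/3$ such grammar roots.

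A present long $R$-vertex whose tree avoids $D(a,b)$ has such a grammar root in its tree. Also, at most $y$ vertices of $D(a,b)$ lie in high cells. So at most $4y/3$ long grammar roots, and at most $4y/3$ long $R$-vertices, are present. By Step 3, in a segment both counts are at most $\frac43(M+r)\le4M$.

Now define $U_\alpha$ with the long trees $T^\gamma_{i,j}$ in place of cells. Lemma 5 holds with the same proof. It assigns a segment to each of the at least $\Gamma(n-2\ell_0)_+^3/6$ leaves with two long operands.

Identify $\lambda^\gamma_{i,k,j}$ with the triple $\big((X,i),k,(Y,j)\big)$. The three projections onto pairs of coordinates identify its two operands and its tree. By the Loomis-Whitney inequality (see [8]), the size of a finite set of triples is at most the square root of the product of the sizes of these projections. So a segment is assigned at most $\sqrt{4M\cdot4M\cdot5M}<9M^{3/2}$ leaves. The bound follows from (1). ∎

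## 6 Conclusion

Under the assumption $B\le\min\{n,\sqrt M\}$, the I/O complexity of interval DP in the CDAG model is now known up to constant factors for every cache size. It has two thresholds, at $M\approx n$ and $M\approx2n$. Any asymptotic saving over $n^3/(B\sqrt M)$ requires $2^{\Omega(n^2/M)}$ steps.

We have not determined the leading constants. For CYK we proved only a lower bound, and the location of the thresholds for a given grammar remains open.

## A Additional proofs

### A.1 Proof of Lemma 9

Fix an integer $\kappa\ge1$, and put $\mu=\kappa^2$ and $x=7\kappa$. For $\beta\ge0$, *band* $\beta$ consists of the cells with length in $(\beta x,(\beta+1)x]$.

**Lemma 15.** *Let $Y$ be a set of at least $\mu$ cells in band $\beta\ge1$. Then at least $|Y|+7\mu$ cells of band $\beta-1$ share a row or a column with a cell of $Y$.*

*Proof.* Let $I$ and $J$ be the sets of rows and of columns of $Y$. Put $m=|I|+|J|$. Then $m\ge2\sqrt{|Y|}\ge2\kappa$.

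Let $z_\gamma$ be the number of cells of $I\times J$ in band $\gamma$. Each of the $m$ rows and columns has exactly $x$ cells in band $\beta-1$. So the number of cells in the statement is $mx-z_{\beta-1}$. Also $|Y|\le z_\beta$.

On the real line, place a row point at $i+\beta x+\frac12$ for each $i\in I$, and a column point at $j$ for each $j\in J$. The pair $(i,j)$ lies in band $\beta-1$ or $\beta$ exactly when its two points are at distance less than $x$. The $r$-th point from the left has at most $\min\{x,r-1\}$ points of the other kind within this distance on its left. Therefore
$$mx-z_{\beta-1}-z_\beta\ge\sum_{r=1}^m(x-r+1)_+\ge2\kappa(x-2\kappa)\ge7\mu.\qquad∎$$

Fix a segment $[a_0,b_0]$. For a time $t$ in it, let $d_\beta(t)$ be the number of vertices of $D(t,b_0)$ in band $\beta$. Define
$$P_\beta(t)=\sum_{\gamma=0}^\beta d_\gamma(t),\qquad e_\beta(t)=\max_{0\le\gamma\le\beta}\big(d_\gamma(t)+\dots+d_\beta(t)-(\beta-\gamma)\mu\big).$$
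Then $d_\beta\le e_\beta\le P_\beta\le3M$, and for $\beta\ge1$,
$$e_\beta(t)+\mu=d_\beta(t)+\max\{\mu,e_{\beta-1}(t)\}.\tag{7}$$

For $[a,b]\subseteq[a_0,b_0]$, let $N_\beta(a,b)$ be the number of $R$-vertices of band $\beta$ present in $[a,b]$. At most $d_\beta(a)$ cells of this band are dirty for $[a,b]$. Applying Lemmas 1(b) and 15 to its fresh cells gives, for $\beta\ge1$,
$$N_\beta(a,b)\le d_\beta(a)+\max\{\mu,\ N_{\beta-1}(a,b)-7\mu\}.\tag{8}$$

Call a time $t$ *$(\beta,h)$-full* if $P_\gamma(t)\ge(\gamma-h)\mu$ for all $0\le\gamma\le\beta$.

**Lemma 16.** *Let $\beta,h\ge0$ be integers, and let $[a,b]\subseteq[a_0,b_0]$ satisfy $b-a\le2^h$. If no time strictly between $a$ and $b$ is $(\beta,h)$-full, then $N_\beta(a,b)\le e_\beta(a)+\mu$.*

*Proof.* We use induction on $\beta$, for all $h$ at once. Every time is $(0,h)$-full. So if $\beta=0$ or $h=0$, then $b-a\le1$ and $N_\beta(a,b)\le d_\beta(a)+1$, which suffices.

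Let $\beta,h\ge1$. A $(\beta-1,h-1)$-full time is also $(\beta,h)$-full, because $P_\beta\ge P_{\beta-1}$. Hence no interior time is $(\beta-1,h-1)$-full.

Call an interior time a *mark* if it is $(\beta-1,h)$-full. At a mark $t$ we have $P_\beta(t)<(\beta-h)\mu$, since $t$ is not $(\beta,h)$-full. We also have $P_{\gamma-1}(t)\ge(\gamma-1-h)\mu$ for $0\le\gamma\le\beta-1$, where $P_{-1}=0$. Subtracting gives
$$d_\gamma(t)+\dots+d_{\beta-1}(t)\le(\beta-\gamma+1)\mu.$$
So $e_{\beta-1}(t)\le2\mu$ at every mark.

Cut $[a,b]$ at the last mark that is at most $(a+b)/2$ and at the first mark that exceeds $(a+b)/2$, where these exist. This gives at most three pieces. Each piece has length at most $2^{h-1}$ or has no mark in its interior. So the induction hypothesis applies to it, with $(\beta-1,h-1)$ or with $(\beta-1,h)$.

Every piece but the first starts at a mark, and therefore contributes at most $3\mu$. Thus
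$$N_{\beta-1}(a,b)\le e_{\beta-1}(a)+7\mu.$$
Now (8) and (7) give the claim. ∎

*Proof of Lemma 9.* If $h\ge M$, the barrier $\ell_0\le13M$ of Lemma 7 suffices. Otherwise take $\kappa=\lceil\sqrt{M/h}\rceil\le2\sqrt{M/h}$. Then $M/h\le\mu\le4M$. Put
$$\ell=(7h+2)x+1\le64h\kappa\le128\sqrt{Mh}.$$

Consider a segment $[a_0,b_0]$ with $r$ reads. Some $\beta$ with $4h+1\le\beta\le7h+1$ has $e_\beta(a_0)\le\mu$. Indeed, if all these values exceeded $\mu$, iterating (7) would give
$$e_{7h+1}(a_0)\le P_{7h+1}(a_0)-3h\mu\le0,$$
a contradiction. For this $\beta$ no time is $(\beta,h)$-full, since $(\beta-h)\mu>3M$. So Lemma 16 gives $N_\beta(a_0,b_0)\le2\mu$.

By Lemma 1(b), a row that contains a fresh cell of length at least $\ell$ has $x$ present $R$-vertices in band $\beta$. There are thus at most $2\mu/x$ such rows, and likewise for columns. The number of fresh cells of length at least $\ell$ is at most $(2\mu/x)^2=4\mu/49\le M/3$. At most $M+r$ cells are dirty. Hence $\ell$ is a barrier. ∎

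### A.2 Proof of Theorem 13

Read the inputs once and keep them in cache. If $M<8n$, apply Lemma 11, which takes $O(3^n)=2^{O(n^2/M)}$ steps.

Otherwise put $g=\min\{n,\lfloor M/(8n)\rfloor\}$ and $m=\lfloor n/g\rfloor\ge1$. Split $\{0,\dots,n\}$ into consecutive intervals $I_0,\dots,I_m$ of $g$ indices, the last possibly shorter. Compute and keep all cells that have both indices in one interval. Together with the inputs, they occupy at most $2ng$ words.

To produce a block $I_r\times I_s$ with $r<s$, take each $t$ with $r<t<s$ in turn. Recursively produce $I_r\times I_t$ and $I_t\times I_s$, accumulate the $L$-vertices with $k\in I_t$, and delete the two operand blocks. Then finish the cells of $I_r\times I_s$ in order of increasing length. All remaining operands are either kept values or finished cells of this block. Using the same order on every call defines a single CDAG.

Producing $I_0\times I_m$ yields the output, which is then written. The recursion has depth at most $m$ and holds at most three blocks per level. So it uses at most $2ng+3mg^2+2\le M$ words. It makes $3^{m-1}$ calls, and $O(g^3)$ steps can be charged to each. Since $m=O(1+n^2/M)$, the bound on the number of steps follows. ∎
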